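\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\erspud}{\textbf{ER-SpUD}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{A simpler analysis of the ER-SpUD dictionary learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In square, noiseless \emph{dictionary learning}, the input is a product $Y=AX$ of an unknown invertible matrix $A\in\R^{n\times n}$ and an unknown sparse matrix $X\in\R^{n\times p}$. The task is to find both factors, up to permutation and scaling.

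Suppose $X$ has i.i.d.\ Bernoulli-subgaussian entries of density $1/n\lesssim\theta\lesssim1/\sqrt n$. B{\l}asiok and Nelson proved that the all-pairs version of the \erspud{} algorithm of Spielman, Wang and Wright succeeds with probability $1-\delta$ once $p\gtrsim n\log(n/\delta)$. Their proof uses generic chaining. Adamczak independently reached $p\gtrsim n\log n$ using the contraction principle. Both proofs analyze the algorithm's linear programs in two stages, and both import several lemmas from the original analysis.

We give a short, self-contained proof of the theorem of B{\l}asiok and Nelson, and of their stochastic process bound. Measuring perturbations in the norm $v\mapsto\E\|v^TX\|_1$ lets one triangle inequality replace both stages. The process bound follows from convexity and the identity $\max(a,b)+\min(a,b)=a+b$. The only concentration result we quote is the Chernoff bound for binomial variables.
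\end{abstract}

\section{Introduction}

A \emph{dictionary} is a matrix $A$ whose columns serve as building blocks for data: each sample has the form $Ax_j$ with $x_j$ sparse. In \emph{dictionary learning} one sees only the samples, that is, the matrix
\[
Y=AX,\qquad X=[x_1,\dots,x_p]\in\R^{n\times p},
\]
and must reconstruct $A$ and $X$. We consider an arbitrary invertible $A\in\R^{n\times n}$. An algorithm \emph{recovers} $(A,X)$ if it returns $(AD^{-1}P^{-1},PDX)$ for a permutation matrix $P$ and an invertible diagonal matrix $D$.

Throughout, the entries of $X$ are independent copies of $\xi=\chi g$. Here $\chi\in\{0,1\}$ has mean $\theta>0$, and $g$ is symmetric, independent of $\chi$, and satisfies
\begin{equation}\label{eq:model}
\P(g=0)=0,\qquad \E|g|=1,\qquad \E e^{|g|/K}\le 2
\end{equation}
for some $K\ge1$. We put
\[
d=\max\{n,1/\theta\}.
\]

This covers the \emph{Bernoulli-subgaussian model} of \cite{SWW,BN}, in which $g$ is symmetric and subgaussian and $\E|g|$ is bounded below by a constant. Indeed, in that model $q=\P(g\ne0)\ge(\E|g|)^2/\E g^2$ is also bounded below. Replacing $\theta$ by $q\theta$ and conditioning $g$ to be non-zero preserves the law of $X$. Rescaling then gives \eqref{eq:model} with $K=O(1)$.

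\subsection{Prior work}

Spielman, Wang and Wright \cite{SWW} introduced \erspud{} and analyzed it for $p\gtrsim n^2\log^2n$ and $1/n\lesssim\theta\lesssim1/\sqrt n$. They conjectured that $O(n\log n)$ samples are enough, which is optimal when $\theta\simeq1/n$. Luh and Vu \cite{LV} proved the central concentration estimate with $O(n\log^4n)$ samples. The order $n\log n$ was reached independently by Adamczak \cite{Ada} and by B{\l}asiok and Nelson \cite{BN}, for the variant that tries every pair of samples. The latter paper gives the bound $n\log(n/\delta)$ for failure probability $\delta$. It also proves a lower bound for the unmodified algorithm, a separate result that we do not revisit. Figure~\ref{fig:table} compares the proofs.

\begin{figure}[t]
\centering\small
\begin{tabular}{|l|p{3.6cm}|p{4.3cm}|p{4.3cm}|}
\hline
ref & process bound & linear programs & taken from \cite{SWW}\\
\hline\hline
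\cite{BN} & symmetrization, generic chaining & two stages, union bound over pairs of columns & second stage, moment bound, sparsity of row combinations\\
\hline
\cite{Ada} & symmetrization, contraction, Bernstein & two stages, union bound over pairs of columns & second stage, moment bound, sparsity of row combinations\\
\hline
here & convexity & one stage, union bound over rows & no lemma is quoted\\
\hline
\end{tabular}
\caption{Ingredients of the proofs that $O(n\log n)$ samples suffice.}\label{fig:table}
\end{figure}

\paragraph{Our contribution:} We prove the following theorem from scratch.

\begin{theorem}\label{thm:main}
There is $C=C(K)$ such that if $0<\delta<1$, $\theta\le1/(20\sqrt n)$ and $p\ge Cd\log(d/\delta)$, then with probability at least $1-\delta$ the algorithm of Figure~\ref{fig:alg} recovers $(A,X)$ for every invertible $A$.
\end{theorem}

When $\theta\gtrsim1/n$ we have $d=O(n)$, so this contains the main result of \cite{BN}. Their stochastic process bound is contained in Theorem~\ref{thm:process}.

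\subsection{Approach overview}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{ER-SpUD(DCv2).} For each $j<k$ with $r=Ye_j+Ye_k\neq0$, find any minimizer $w$ of $\|w^TY\|_1$ on the hyperplane $r^Tw=1$. Record $w^TY$ as a candidate.

\medskip
\textbf{Greedy.} Scan the candidates from sparsest to densest, keeping each one that is linearly independent of those already kept. Let $X'$ have the kept vectors as rows. Return $X'$ and $A'=YY^T(X'Y^T)^{-1}$.
\end{minipage}}
\caption{The algorithm of \cite{SWW}, with the all-pairs modification of \cite{Ada,BN}.}\label{fig:alg}
\end{figure}

Write $\|z\|_0$ for the number of non-zero entries of $z$, and $z_J$ for its restriction to $J$. The substitution $z=A^Tw$ turns the program for the pair $j,k$ into
\begin{equation}\label{eq:lp}
\min\|z^TX\|_1\quad\text{subject to}\quad\ip{b,z}=1,
\end{equation}
with $b=x_j+x_k$. The candidate is then $z^TX$. Call a vector $b\in\R^n$ \emph{peaked at $i$} if
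\[
b_i\ne0,\qquad |b_\ell|\le|b_i|/2\ \text{ for all }\ell\ne i,\qquad \|b\|_0\le1/(8\theta).
\]
We use three conditions on $X$. The first and last keep their names from \cite{BN}. The middle one replaces their conditions (P1$'$) and (P2$'$), which we never need.

\begin{itemize}
\item[\bf(P0)] Each row of $X$ has between $1$ and $\frac{10}9\theta p$ non-zero entries, and $\|z^TX\|_0>\frac{11}9\theta p$ whenever $\|z\|_0\ge2$.
\item[\bf(LP)] For each $i$ and each $b\in\R^n$ peaked at $i$, the only minimizer of \eqref{eq:lp} is $e_i/b_i$.
\item[\bf(P3)] For each $i$, some sum $x_j+x_k$ with $j<k$ is peaked at $i$.
\end{itemize}

\begin{theorem}[after \cite{SWW}]\label{thm:correct}
If {\bf(P0)}, {\bf(LP)} and {\bf(P3)} hold, the algorithm recovers $(A,X)$.
\end{theorem}

The main saving is in the proof of {\bf(LP)}. Define
\[
N(v)=\E|\ip{x_1,v}|.
\]
We need two facts about $N$. First, for all $v\in\R^n$ and $J\subseteq[n]$ (Lemma~\ref{lem:norm}),
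\begin{equation}\label{eq:norm}
N(v)\ge\frac{\theta\,\|v_J\|_1}{\sqrt{1+3\theta|J|}}.
\end{equation}
Second, for fixed signs $s_1,\dots,s_p\in\{\pm1\}$ and $0<\eps\le1$,
\begin{equation}\label{eq:process}
\sum_{j=1}^ps_j\bigl(|\ip{x_j,v}|-N(v)\bigr)\le\eps pN(v)\qquad\text{for all }v\in\R^n,
\end{equation}
except with probability $2n\exp(-\eps^2p/(64K^2d))$ (Theorem~\ref{thm:process}).

Now take $b$ peaked at $i$, with $b_i=1$ and support $J$, and perturb the feasible point $e_i$ by a vector $v$ with $v_i=0$. Since row $i$ is mostly zero, \eqref{eq:process} shows that this raises the objective by nearly $pN(v)$. In exchange, the constraint lets us lower the $i$th coordinate by at most $\frac12\|v_J\|_1$, which saves about $\frac12\theta p\|v_J\|_1$. By \eqref{eq:norm}, the cost exceeds the saving.

The earlier proofs use the process bound only together with the case $J=[n]$ of \eqref{eq:norm}, which reads $N(v)\gtrsim\sqrt{\theta/n}\,\|v\|_1$. For the comparison just made, this is too weak by a factor $\sqrt{\theta n}$. They therefore show first that the minimizer is supported in $J$, and then analyze the program restricted to $J$ with a second set of estimates. Keeping $N(v)$ until the last line removes that second stage. It also treats all peaked $b$ at once, so the dependence of $b$ on $X$ plays no role.

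\subsection{Closely related work}

The closest proof is Adamczak's \cite{Ada}. The idea of reducing the process in \eqref{eq:process} to the $\ell_\infty$ norm of a sum of columns is his. He does this by symmetrization and Talagrand's contraction principle \cite[Theorem 4.12]{LT}. Our Lemma~\ref{lem:compare} is a one-sided form of that combination, and we do not claim the inequality as new. Its proof replaces one term at a time, as in \cite{LT}, but needs no independent copy, no auxiliary random signs and no case analysis.

Splitting the objective along a support by the triangle inequality is done in both stages of \cite{SWW}. Splitting along a single row also appears in Gribonval and Schnass \cite{GS}, for local identifiability, and in Demanet and Hand \cite{DH}, for a sparse vector planted in a random subspace. Up to constants, the case $J=[n]$ of \eqref{eq:norm} is \cite[Lemma 16]{SWW}. Condition {\bf(P0)} was established in \cite{SWW}. We reprove it by a union bound over spans of few columns, a standard device for ranks of random matrices (see e.g.\ the appendix of \cite{NP}). The quantile threshold in the proof of {\bf(P3)} comes from \cite{Ada,BN}.

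\section{Sufficient conditions for recovery}

We begin with the deterministic step, and then show that the three conditions are likely.

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
By {\bf(P0)}, $X$ has rank $n$. Every candidate is $z^TX$ for some $z\ne0$. By {\bf(P3)} and {\bf(LP)}, the candidates include a non-zero multiple of each row of $X$. By {\bf(P0)}, such multiples are sparser than all other candidates, so \textbf{Greedy} keeps exactly one multiple of each row. Thus $X'=PDX$. The matrix $X'Y^T=PDXX^TA^T$ is invertible and $YY^T=AD^{-1}P^{-1}X'Y^T$, so $A'=AD^{-1}P^{-1}$.
\end{proof}

For the rest of this section assume the hypotheses of Theorem~\ref{thm:main}. In particular $\theta\le1/20$ and $d\ge20$, and we may assume $p\ge7n$. The letter $c$ denotes positive constants depending only on $K$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:lp}, \ref{lem:p0} and~\ref{lem:p3} below, each condition fails with probability $O(npe^{-cp/d})$. Moreover
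\begin{equation}\label{eq:small}
npe^{-cp/d}\le\tfrac2c\,d^2e^{-cp/(2d)}\le\tfrac2c\,d^2(\delta/d)^{cC/2},
\end{equation}
which is below any prescribed multiple of $\delta$ once $C$ is large. Apply Theorem~\ref{thm:correct}.
\end{proof}

\begin{lemma}\label{lem:lp}
Condition {\bf(LP)} fails with probability $O(n^2e^{-cp/d})$.
\end{lemma}

\begin{proof}
Fix $i$. Let $T$ be the support of row $i$ and $R$ its $\ell_1$ norm. We claim that, except with probability $O(ne^{-cp/d})$, we have $|T|\le p/18$, $R\le\frac{10}9\theta p$, and
\begin{equation}\label{eq:cost}
\sum_{j\notin T}|\ip{x_j,v}|-\sum_{j\in T}|\ip{x_j,v}|\ \ge\ \Bigl(p-2|T|-\frac p9\Bigr)N(v)\ \ge\ \frac79\,pN(v)\qquad\text{whenever }v_i=0.
\end{equation}
The bound on $|T|$ is the Chernoff bound, as $\frac{10}9\theta\le\frac1{18}$. The bound on $R$ is \eqref{eq:process} at $v=e_i$, with $\eps=1/9$ and all signs positive. For \eqref{eq:cost}, condition on row $i$, and take $s_j=1$ on $T$ and $s_j=-1$ elsewhere. Apply \eqref{eq:process} with $\eps=1/9$ to the matrix in which row $i$ is resampled independently. Resampling does not change $\ip{x_j,v}$ when $v_i=0$, so the claim follows.

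On this event, let $b$ be peaked at $i$ with support $J$. By scaling, assume $b_i=1$. Write a feasible point as $z=z_ie_i+v$ with $v_i=0$. Since $\sqrt{1+3\theta|J|}\le\sqrt{11/8}<6/5$, inequality \eqref{eq:norm} gives
\[
z_i=1-\ip{b,v}\ge1-\tfrac12\|v_J\|_1\ge1-\frac{3N(v)}{5\theta}.
\]
The triangle inequality on the columns in $T$, followed by \eqref{eq:cost}, now yields
\[
\|z^TX\|_1\ \ge\ z_iR-\sum_{j\in T}|\ip{x_j,v}|+\sum_{j\notin T}|\ip{x_j,v}|\ \ge\ R-\frac23\,pN(v)+\frac79\,pN(v).
\]
The point $e_i$ has objective value $R$. Any other feasible point has $v\ne0$, hence $N(v)>0$ by \eqref{eq:norm}, and so has a larger value. A union bound over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:p0}
Condition {\bf(P0)} fails with probability $O(npe^{-cp/d})$.
\end{lemma}

\begin{proof}
The statement about rows follows from the Chernoff bound, as $\theta p\ge p/d$. For the other statement, fix $J\subseteq[n]$ of size $k\ge2$ and put $y_j=(x_j)_J$. Let $m=\min\{k,\lfloor1/(8\theta)\rfloor\}$, so that $m\ge2$ and $k/(16d)\le m\theta\le1/8$.

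If a fixed subspace $V\subseteq\R^J$ contains no standard basis vector, then
\begin{equation}\label{eq:escape}
\P(y_j\notin V)\ge\tfrac78m\theta.
\end{equation}
To see this, write $y_j=u+u'$, where $u$ consists of the first $m$ coordinates and $u'$ of the rest, and condition on $u'$. If $u'\in V$, it suffices that $\|u\|_0=1$, which has probability $m\theta(1-\theta)^{m-1}\ge\frac78m\theta$. If $u'\notin V$, it suffices that $u=0$, which has probability at least $\frac78$.

Fix $I\subseteq[p]$ with $|I|<k$, condition on the columns in $I$, and let $V_I=\spn\{y_j:j\in I\}$. Suppose $V_I$ contains no standard basis vector. By \eqref{eq:escape}, the number of $j$ with $y_j\notin V_I$ is binomial with mean at least $\frac78m\theta(p-n)\ge\frac34m\theta p\ge\frac32\theta p$. It therefore exceeds $\frac{11}9\theta p$ except with probability $2e^{-ckp/d}$. There are at most $(np)^k$ pairs $(J,I)$ for each $k$. By \eqref{eq:small}, the total failure probability is at most
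\[
2\sum_{k\ge2}\bigl(npe^{-cp/d}\bigr)^k=O(npe^{-cp/d}).
\]

Suppose no failure occurs, and let $z$ have support $J$ with $|J|\ge2$. The space $V=\spn\{y_j:\ip{x_j,z}=0\}$ is orthogonal to $z_J$. Hence it contains no standard basis vector of $\R^J$, and it equals $V_I$ for some $I$ with $|I|<|J|$. Every $j$ with $y_j\notin V$ has $\ip{x_j,z}\ne0$, so $\|z^TX\|_0>\frac{11}9\theta p$.
\end{proof}

For {\bf(P3)} we choose the pairs after looking only at row $i$, which leaves all other rows independent of the choice.

\begin{lemma}\label{lem:p3}
Condition {\bf(P3)} fails with probability $O(ne^{-cp/d})$.
\end{lemma}

\begin{proof}
Choose a quantile $t$ with $\P(|\xi|>t)\le1/(8d)\le\P(|\xi|\ge t)$. Then $t>0$, because $\P(|\xi|>0)=\theta>1/(8d)$. Fix $i$ and reveal row $i$. By symmetry and the Chernoff bound, except with probability $2e^{-cp/d}$, at least $p/(32d)$ columns have $X_{ij}\ge t$. Form $\lfloor p/(64d)\rfloor$ disjoint pairs of these columns.

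The sum $b$ of such a pair has $b_i\ge2t$. It is peaked at $i$ unless one of the two columns has an entry of magnitude above $t$ outside row $i$, or their supports meet outside row $i$, or $\|b\|_0>1/(8\theta)$. By union bounds and Markov's inequality, these events have total conditional probability at most
\[
\frac{2n}{8d}+n\theta^2+8\theta(1+2n\theta)\le\frac14+\frac1{400}+\frac{11}{25}<\frac34.
\]
The pairs are independent given row $i$, so all of them fail with probability at most $(3/4)^{\lfloor p/(64d)\rfloor}$. Take a union bound over $i$.
\end{proof}

\section{Concentration and moment background}

It remains to prove \eqref{eq:norm} and \eqref{eq:process}. From here on, $p\ge1$ and $\theta\in(0,1]$ are arbitrary.

\subsection{Tail bounds}

The form of the Chernoff bound used above is the following.

\begin{fact}
If $B$ is binomial with mean $M$ and $0<\eta\le1$, then $\P(|B-M|\ge\eta M)\le2e^{-\eta^2M/3}$.
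\end{fact}

We also need the usual estimate for the moment generating function of one entry.

\begin{fact}\label{fact:mgf}
If $|t|\le1/K$, then $\E e^{t\xi}\le\exp(\theta K^2t^2)$.
\end{fact}

\begin{proof}
Comparing power series gives $\cosh(tg)-1\le K^2t^2(e^{|g|/K}-1)$. By symmetry and \eqref{eq:model}, $\E e^{t\xi}=1+\theta\,\E(\cosh(tg)-1)\le1+\theta K^2t^2$.
\end{proof}

\subsection{First moments}

\begin{lemma}\label{lem:norm}
For all $v\in\R^n$ and $J\subseteq[n]$, we have $N(v)\ge\theta\|v_J\|_1/\sqrt{1+3\theta|J|}$.
\end{lemma}

\begin{proof}
Assume $J\neq\emptyset$ and, by symmetry of the entries, that all $v_k\ge0$. Write $X_{k1}=\sigma_k|g_k|$ with $\sigma_k=\sgn X_{k1}\in\{0,\pm1\}$. The magnitudes $|g_k|$ have mean $1$ and are independent of the $\sigma_k$. Let $S=\sum_{k\in J}\sigma_k$. Then
\[
N(v)\ge\E\bigl[\ip{x_1,v}\sgn S\bigr]=\sum_{k\in J}v_k\,\E[\sigma_k\sgn S]=\|v_J\|_1\frac{\E|S|}{|J|},
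\]
because the $|J|$ expectations in the sum are equal and add up to $\E|S|$. With $a=\theta|J|$ we have $\E S^2=a$ and $\E S^4\le a+3a^2$. H\"older's inequality $(\E S^2)^3\le(\E|S|)^2\,\E S^4$ gives $\E|S|\ge a/\sqrt{1+3a}$.
\end{proof}

\section{Proof of the process bound}

Let $B_1$ be the unit ball of $\ell_1^n$, and put $\kappa=\theta/\sqrt{1+3\theta n}$. For fixed signs $s_1,\dots,s_p\in\{\pm1\}$ define
\[
W=\max_{v\in B_1}\sum_{j=1}^ps_j\bigl(|\ip{x_j,v}|-N(v)\bigr).
\]

\begin{theorem}\label{thm:process}
For $0<\eps\le1$,
\[
\P(W>\eps\kappa p)\le2n\exp\Bigl(-\frac{\eps^2p}{64K^2d}\Bigr).
\]
Whenever $W\le\eps\kappa p$, inequality \eqref{eq:process} holds.
\end{theorem}

The proof replaces each summand of $W$ by a linear function of $v$, after which the maximum is explicit.

\begin{lemma}\label{lem:compare}
For every $\lambda>0$, we have $\E e^{\lambda W}\le\E\exp\bigl(2\lambda\|x_1+\dots+x_p\|_\infty\bigr)$.
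\end{lemma}

\begin{proof}
For $j=1,\dots,p$ in turn, replace the $j$th summand of $W$ by $f(v)=2\ip{x_j,v}$. After the last step the maximum over $B_1$ is $2\|x_1+\dots+x_p\|_\infty$. So it suffices to show that no step decreases the exponential moment.

At step $j$, condition on all other columns, and let $h(v)$ be the current sum of the other $p-1$ terms. For continuous $\varphi:B_1\to\R$ put
\[
\Phi(\varphi)=\max_{v\in B_1}e^{\lambda(h(v)+\varphi(v))}.
\]
Since $|f|=\max\{f,-f\}$ pointwise, $\Phi(|f|)=\max\{\Phi(f),\Phi(-f)\}$. Since $\Phi$ is increasing, $\Phi(-|f|)\le\min\{\Phi(f),\Phi(-f)\}$. Adding these gives
\begin{equation}\label{eq:maxmin}
\Phi(|f|)+\Phi(-|f|)\le\Phi(f)+\Phi(-f).
\end{equation}
The summand being replaced is $\frac12s_j|f|+\frac12\E(-s_j|f|)$, and $\Phi$ is convex. Jensen's inequality, \eqref{eq:maxmin} and the symmetry of $x_j$ give, in this order,
\[
\E\,\Phi\Bigl(\tfrac12s_j|f|+\tfrac12\E(-s_j|f|)\Bigr)
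\le\tfrac12\E\bigl[\Phi(|f|)+\Phi(-|f|)\bigr]
\le\tfrac12\E\bigl[\Phi(f)+\Phi(-f)\bigr]=\E\,\Phi(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
Take $\lambda=\eps\kappa/(8K^2\theta)$. Since $\kappa\le\theta$, we have $2\lambda\le1/K$. In Lemma~\ref{lem:compare}, bound the exponential of the $\ell_\infty$ norm by a sum over the $n$ coordinates and both signs. Markov's inequality and Fact~\ref{fact:mgf} then give
\[
\P(W>\eps\kappa p)\le2n\,(\E e^{2\lambda\xi})^pe^{-\lambda\eps\kappa p}
\le2n\exp\bigl(4K^2\theta p\lambda^2-\lambda\eps\kappa p\bigr)
=2n\exp\Bigl(-\frac{\eps^2\kappa^2p}{16K^2\theta}\Bigr).
\]
This proves the tail bound, as $\theta/\kappa^2=1/\theta+3n\le4d$. The last assertion follows by homogeneity, because $\kappa\|v\|_1\le N(v)$ by Lemma~\ref{lem:norm}.
\end{proof}

\begin{remark}
Let $\theta\ge1/n$ and $p\ge64K^2\eps^{-2}n\log(4n/\delta)$. Apply Theorem~\ref{thm:process} once with all signs positive and once with all signs negative. With probability at least $1-\delta$, every $v\in\R^n$ satisfies
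\[
\bigl|\,\|v^TX\|_1-\E\|v^TX\|_1\bigr|\ \le\ \eps\kappa p\|v\|_1\ \le\ \eps\min\Bigl\{p\sqrt{\theta/n}\,\|v\|_1,\ \E\|v^TX\|_1\Bigr\}.
\]
This is the stochastic process bound that \cite{BN} prove by generic chaining, with the same dependence on $n$, $\eps$ and $\delta$.
\end{remark}

\end{document}
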